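# Simulated Annealing Approximates the (1,2)-Travelling Salesman Problem within 14/13 + ε in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

The classical finite time bounds for Simulated Annealing on the travelling salesman problem exceed the number of tours. We ask how good the current tour is long before that. For symmetric distances 1 and 2 and every fixed $\epsilon>0$, we prove that Simulated Annealing with 2-opt moves and a suitable logarithmic cooling schedule is, with high probability, within a factor $14/13+\epsilon$ of the optimum after quasi-polynomially many steps. The best published ratio for this problem is $11/10+\epsilon$, attained in polynomial time. Our constant is a sharp threshold of the cost landscape. Above it, every tour has a cheaper tour at polylogarithmic distance. Below it, there are instances with local minima of linear depth, and a chain started in one of them at low temperature needs exponentially many steps to improve.

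## 1 Introduction

Simulated Annealing, proposed by KIRKPATRICK ET AL. [7], is a randomized local search that sometimes accepts a worse configuration. Its classical theory describes when the chain concentrates on the global minima. In applications it is stopped much earlier, and what matters is the cost of the configuration at that moment.

We study this question for the example treated by NOLTE and SCHRADER [11]. There are $m\ge4$ cities with symmetric distances in $\{1,2\}$. The cost $c(f)$ of a tour $f$ is its length, and $c_{\min}$ is the optimal cost. Two tours are neighbors if they differ by a *2-opt move*, which reverses a part of the tour and thereby exchanges two edges. Every neighbor is generated with the same probability $\alpha\ge1/m^2$, and the chain $(X_t)$ is idle with probability at least $1/2$. For neighbors $f,g$ the transition probability is

$$p^{(t)}_{fg}=\frac{\alpha}{2}\min\left\{1,e^{(c(f)-c(g))/T_t}\right\}.$$

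At a fixed temperature $T$ the chain is reversible, with stationary distribution $\pi_f$ proportional to $e^{-c(f)/T}$. The *logarithmic cooling schedule* is $T_t=\gamma/\ln t$ for $t\ge2$.

HAJEK [4] showed that this schedule leads to the global minima exactly when $\gamma$ is at least the largest depth of a local minimum that is not global. NOLTE and SCHRADER [11] used conductance to obtain a finite time version. For $\gamma$ of order $m$, the chain is within distance $\delta$ of the uniform distribution on optimal tours after

$$2^{O(m^2\log m)}\,\delta^{-O(m)}$$

steps. They point out that enumerating all tours would be faster. MANTHEY and VAN RHIJN [10] give negative evidence on logarithmic cooling for random distances. Early stopping can nevertheless give good approximations, as SASAKI and HAJEK [14] proved for maximum matching.

The approximability of our problem has been studied for a long time. Local optima for 2-opt have worst-case ratio $3/2$ [6, 16]. PAPADIMITRIOU and YANNAKAKIS [12] gave a polynomial algorithm with ratio $7/6$, and BERMAN and KARPINSKI [2] reached $8/7$. ZHONG [15] proved that $k$-Opt, which exchanges up to $k$ edges at once, cannot beat $11/10$ for any fixed $k$. A recent paper [5] shows that it attains $11/10+\epsilon$ for large $k$. To the best of our knowledge no better ratio has been published, even for quasi-polynomial time. Ratios below $2639/2634$ are NP-hard [9].

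In Sections 2 and 3 we prove that the chain above, with polylogarithmic $\gamma$, attains the ratio $14/13+\epsilon$ after $\exp((\ln m)^{O_\epsilon(1)})$ steps. In Section 4 we construct local minima of linear depth with ratio $14/13-\epsilon$. Together these results also determine the asymptotic ratio of $k$-Opt for every $k=o(m)$ that grows faster than all powers of $\ln m$.

Several ingredients have earlier sources. The probabilistic argument is a fixed-time form of the local stationarity method of LIU ET AL. [8]. The rotations of paths go back to PÓSA [13]. Short cycles in an auxiliary graph were used to find improvements of logarithmic size by BERMAN and FÜRER [1] and CYGAN ET AL. [3]. The lower bound extends the approach of ZHONG [15].

## 2 Convergence Bounds

Our main result is the following finite time bound.

**Theorem 1** *For every $\epsilon>0$ there is a constant $C$ such that, for every instance, every $\delta\in(0,1)$ and every logarithmic cooling schedule with $\gamma\ge(\ln m)^C$,*

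$$t\ge\left(\frac{e^{(\ln m)^C}}{\delta}\right)^{\gamma}\quad\Rightarrow\quad P\left(c(X_t)>\left(\tfrac{14}{13}+\epsilon\right)c_{\min}\right)\le\delta .$$

*The bound remains valid conditional on any value of $X_{\lfloor t/2\rfloor}$.*

For $\gamma=(\ln m)^C$ and $\delta=1/m$ the number of steps is quasi-polynomial. The proof does not require the chain to be close to equilibrium. In place of a conductance bound it uses the following property of the landscape, which is proved in Section 3.

**Theorem 2** *For every $\epsilon>0$ there is a constant $C'$ such that every tour $f$ with $c(f)>(14/13+\epsilon)c_{\min}$ can be turned into a cheaper tour by at most $(\ln m)^{C'}$ 2-opt moves.*

The intermediate tours may cost more than $f$. The next lemma shows that the chain can still exploit such short paths.

**Lemma 3** *Suppose that every tour of cost greater than $\theta$ can be turned into a cheaper tour by at most $K\ge1$ moves. If $\gamma\ge33K$ and $t\ge(8(2m^2)^K/\delta)^\gamma$, then $P(c(X_t)>\theta)\le\delta$, conditional on any value of $X_{\lfloor t/2\rfloor}$.*

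*Proof:* Put $\lambda=e^{1/T_t}=t^{1/\gamma}\ge8(2m^2)^K/\delta$ and $N=\lceil\lambda^{4K+12}\rceil\le t/2$. For $t-N\le s<t$ we have $1/T_t-1/T_s\le2N/(\gamma t)$, and the costs of neighbors differ by at most 2. Running the last $N$ steps with the fixed matrix $p=p^{(t)}$ therefore changes any probability by at most $N^2/t\le4/\lambda\le\delta/2$.

Let $\nu$ be the distribution after $N$ steps of $p$ from an arbitrary start. We have $p=(I+\tilde p)/2$ with $\tilde p$ stochastic. Hence $\|\nu-\nu p\|_1$ is at most the $\ell_1$-distance between $\mathrm{Bin}(N,1/2)$ and $\mathrm{Bin}(N+1,1/2)$. This distance equals $\max_j\binom Nj2^{-N}\le N^{-1/2}$.

Let $\pi$ be stationary for $p$, and put $\rho_f=1+\nu_f/\pi_f$. For neighbors put $Q_{fg}=\pi_fp_{fg}=\frac\alpha2\min\{\pi_f,\pi_g\}$. Since $\pi_f\ge\lambda^{-m}/m!$, we have $0\le\ln\rho_f\le\lambda^2$. Reversibility gives

$$\sum_{\{f,g\}}Q_{fg}(\rho_f-\rho_g)(\ln\rho_f-\ln\rho_g)=\sum_f(\nu-\nu p)_f\ln\rho_f\le\lambda^2N^{-1/2}.$$

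All terms on the left are nonnegative. Call an ordered pair $(g,h)$ of neighbors *steep* if $\rho_g>2\rho_h$. Its term is at least $Q_{gh}\rho_g/3$, so

$$\sum_{(g,h)\text{ steep}}Q_{gh}\rho_g\le3\lambda^{-2K-4}.\tag{1}$$

For every $f$ with $c(f)>\theta$, fix a path of at most $K$ moves to a cheaper tour. Any given tour lies on at most $m^{2K}$ of these paths. There are two cases.

(i) The path has no steep step and ends in $g$. Then $\nu_f\le\pi_f\rho_f\le2^K\lambda^{-1}\pi_g\rho_g$. As $\sum_g\pi_g\rho_g=2$, these tours $f$ have total probability at most $2(2m^2)^K/\lambda\le\delta/4$.

(ii) The first steep step is $(g,h)$. Then $\rho_g\ge2^{-K}\rho_f$ and $Q_{gh}\ge\pi_f\lambda^{-2K}/(2m^2)$. By (1), these tours $f$ have total probability at most $3(2m^2)^{K+1}\lambda^{-4}\le\delta/4$. $\square$

Theorem 1 follows from Theorem 2 and Lemma 3 with $K=\lceil(\ln m)^{C'}\rceil$.

## 3 Short Paths to Cheaper Tours

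A *linear forest* is a set of edges of length 1 that forms disjoint paths. Isolated cities count as paths, and a city of degree at most 1 is an *end*. Fix a linear forest $H$ of maximum size, and draw its paths from left to right. For a linear forest $F$ with $|F|<|H|$ put

$$d(F)=|H|-|F|,\qquad\kappa(F)=\min\{|I\setminus F| : I\text{ a linear forest},\ |I|=|F|+1\}.$$

We will move $F$ towards $H$ by changing it in many places at once. The changes are chosen so that a small improvement of the new forest yields a small improvement of the old one.

**Proposition 4** *For $0<\epsilon\le1$ there is a constant $a$ with the following property. If $d(F)\ge(1/13+\epsilon)m$, then either $\kappa(F)\le a$, or there is a linear forest $F'$ with*

$$|F'|=|F|,\qquad|F'\cap H|\ge|F\cap H|+\frac{\epsilon^2m}{3600},\qquad\kappa(F)\le a\ln m\cdot\kappa(F').$$

*Proof of Theorem 2:* Suppose that a tour contains an edge set $J$, and that $J+uw$ consists of disjoint paths, where $uw\notin J$. Then at most two moves produce a tour containing $J+uw$. To see this, orient the tour so that $w$ is the first city of its path in $J$. If necessary, reverse the path of $u$ so that $u$ is its first city. Then reverse the part of the tour from $u$ to the predecessor of $w$.

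In particular, an optimal tour is always within $2m$ moves. We may therefore assume $m\ge2/\epsilon$, and also $\epsilon\le1$.

The edges of length 1 in $f$ form a linear forest $F$ with $c(f)=2m-|F|$. Since $|H|\ge2m-c_{\min}-1$, we get

$$d(F)\ge c(f)-c_{\min}-1\ge(1/13+\epsilon/2)m.$$

Apply Proposition 4 repeatedly with $\epsilon/2$. Its second alternative can occur only $O(\epsilon^{-2})$ times, so $\kappa(F)\le(a\ln m)^{O(\epsilon^{-2})}$. Let $I$ attain $\kappa(F)$. Starting from $J=F\cap I$, we insert the edges of $I\setminus F$ with at most $2\kappa(F)$ moves. The resulting tour has cost at most $2m-|I|<c(f)$. $\square$

It remains to prove Proposition 4.

### 3.1 Moving the ends

Let $u$ be an end of $F$, let $uw\in H\setminus F$, and let $wb\in F$. The *slide* $(u,w,b)$ adds $uw$ and deletes $wb$. A *round* is a set of slides on pairwise disjoint triples whose joint application gives a linear forest.

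**Lemma 5** *If a round transforms $F$ into $F'$, then $\kappa(F)\le10\kappa(F')$.*

*Proof:* Let $I$ attain $\kappa'=\kappa(F')$. At most $4\kappa'$ slides contain an endpoint of an edge of $I\triangle F'$. Undo all other slides in $I$. The result has $|F|+1$ edges and maximum degree at most 2. It has at most $5\kappa'$ edges outside $F$, and hence at most $5\kappa'$ cycles.

Since $I$ is acyclic, every cycle contains the edge $wb$ of an undone slide $(u,w,b)$. Redoing this slide opens the cycle and attaches it to the path that ends in $u$. No new cycle arises. After at most $5\kappa'$ such steps we have a linear forest. $\square$

An *attempt* $u\to w$ consists of an end $u$ and an edge $uw\in H\setminus F$. It has one of three outcomes.

- *Success:* $w$ is an end of another path. Then $F+uw$ is a linear forest, so $\kappa(F)=1$.
- *Gain:* there is no success, but some slide $(u,w,b)$ with $wb\notin H$ gives a linear forest. We perform it, and $|F\cap H|$ grows by 1.
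- *Hop:* neither of these holds. Then $w$ lies on the path of $u$, because an interior city of another path would allow a gain. Let $u'w$ be the last edge of the subpath from $u$ to $w$. The slide $(u,w,u')$ gives a linear forest, so $u'w\in H$. We perform this slide.

Thus a hop requires three things: $w$ lies on the path of $u$; the other $H$-neighbor $u'$ of $w$ exists and $wu'\in F$; and $u'$ has degree 2. A hop moves the end two positions along $H$, from $u$ to $u'$, and preserves $|F\cap H|$.

A city is *deficient* if its degree in $F$ is smaller than its degree in $H$. The *window* $W(u)$ of a deficient city $u$ is the subpath of $H$ that extends, on each side of $u$, to the second end of $F$ on that side. If there is no second end, it extends as far as possible. Every city lies in at most five windows.

We call $u$ *critical* if there is a list of at most $|W(u)|$ attempts along edges of $W(u)$ with two properties. First, each attempt is possible if all earlier ones were hops. Second, they cannot all be hops, however the edges without an endpoint in $W(u)$ are changed before or between the attempts.

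**Lemma 6** *Let $z$ be the number of critical cities. Then $H$ contains $s\ge2d(F)-2z$ disjoint subpaths, called territories, each of the form*

$$x,\ u_0,\ w_1,\ u_1,\ \dots,\ w_r,\ u_r,\ y\qquad(r\ge1)$$

*with the following properties for some $j$. The city $u_j$ has degree 1 in $F$ and is the only end among $u_0,w_1,\dots,u_r$. The edges of the subpath that belong to $F$ are $xu_0$, $u_ry$, the edges $u_{i-1}w_i$ for $i\le j$, and the edges $w_iu_i$ for $i>j$.*

*Proof:* Let $u$ be deficient and not critical. An isolated city cannot hop, so $u$ has degree 1 in $F$ and degree 2 in $H$. From $u$, walk along $H$ in both directions in steps of two edges, as long as the first edge is outside $F$ and the second is in $F$. This defines the *range* $u_0,w_1,\dots,w_r,u_r$, with $u=u_j$. A list of attempts, if all are hops, moves the end to any prescribed $u_i$.

*The range contains no other end.* Otherwise take the nearest one, say on the right. If it is $u_i$, move the end to $u_{i-1}$. The attempt $u_{i-1}\to w_i$ is then not a hop.

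If it is $w_i$, again move the end to $u_{i-1}$. Now two ends are joined by an edge of $H$ outside the forest. Make the attempt from the left one to the right one. A hop reproduces this situation one position further right. Repeating the attempt, we fail to hop at the latest when we reach the next end or the last city of the path of $H$. In both cases $u$ would be critical.

*The boundary of the range.* Suppose that $u_r$ has a right neighbor $y$ in $H$ and $u_ry\notin F$. Move the end to $u_r$. By maximality of the range, $u_r\to y$ is not a hop, and $u$ would be critical. Hence $u_ry\in F$ whenever $y$ exists.

If $y$ does not exist, then $u_r\ne u$, so $u_r$ has degree 2 in $F$ and degree 1 in $H$. We discard $u$ and charge it to $u_r$. No city is charged twice, since $u$ is the end nearest to $u_r$ on this path of $H$. The left boundary is treated in the same way.

Every remaining $u$ has a territory of the stated form, and $r\ge1$ because $u$ has degree 1. In the identity $\sum_v(\deg_Hv-\deg_Fv)=2d(F)$, each discarded city is cancelled by the city it is charged to, and each critical city contributes at most 2. Thus $s\ge2d(F)-2z$.

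*Disjointness.* Suppose that the territories of $u$ and $v$ intersect, with $v$ to the right of $u$. Let $v_0$ be the first city in the range of $v$. We know that $v_0$ is to the right of $u$ and that $u_r$ is to the left of $v$. If $v_0$ were to the left of $u_r$, then $u_r\ne u$ would be an interior city of the range of $v$ with both its $H$-edges in $F$. This is impossible. So $v_0$ lies 0, 1 or 2 positions to the right of $u_r$, and $v\in W(u)$.

Move the first end to $u_r$ and the second to $v_0$. If $v_0=u_r$, the last attempt is not a hop, because $u_r$ already has degree 1. Otherwise the subpath of $H$ from $u_r$ to $v_0$ has become an entire path of the forest, and $u_r\to w_r$ is not a hop. Again $u$ would be critical. $\square$

### 3.2 Exchanges that create no cycle

In each territory let $u=u_j$, let $w$ be an $H$-neighbor of $u$ among the $w_i$, and let $u'$ be the other $H$-neighbor of $w$. We call $(u,w,u')$ a *trap*. We have $uw\notin F$ and $wu'\in F$. The second edge of $F$ at $w$ is not in $H$; it is the *stem* of the trap.

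Remove all edges $wu'$ from $F$ to obtain $F^\circ$. Remove all edges $uw$ and $wu'$ from $H$ to obtain $H^\circ$. All three cities of a trap have degree 1 in $F^\circ$. We use the following terms.

- A *link* is an edge of $H^\circ\setminus F$. A *foreign edge* is an edge of $F\setminus H$.
- A *segment* is a path of $F^\circ\cap H$. It is *small* if it consists of one city, and *large* otherwise. It is *free* if it contains no city of a trap.
- A foreign edge is *inner* if it joins two free segments.

The set $H\setminus F$ consists of the links and the $s$ edges $uw$. Hence

$$\#\text{links}+s-\#\text{foreign edges}=d(F).\tag{2}$$

Let there be $k$ free segments, $b$ of them large. Then

$$k+b\le m-5s.\tag{3}$$

Indeed, $k+b$ counts the cities that are first or last in a free segment. Each territory contains five cities that are not counted. Three of them form the trap. If $u_0$ belongs to the trap, then $x$ lies in the same segment as $u_0$, which is not free. Otherwise $u_0$ is interior to its segment. The same argument applies to $u_r$ and $y$.

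Orient each path of $F^\circ$ arbitrarily. A free segment has at most one incoming and one outgoing foreign edge, and at most one left and one right link. Call it *heavy* if it has an outgoing inner edge, and *light* otherwise.

We give every free segment one of two types. In a *forward* segment, the left link is coupled with the incoming edge and the right link with the outgoing edge. In a *backward* segment the coupling is the other way round. A large segment is forward if its orientation runs from left to right, and backward otherwise. The type of a small segment is ours to choose. A segment that is not free meets at most one link and one foreign edge, and these are coupled. In all cases, coupled edges share a city.

A link *requires* the foreign edges coupled with it. There are at most two of them.

We will *admit* only some of the links. A *run* is a maximal sequence of free segments joined by admitted links. It is *proper* if, within the run,

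- every segment to the right of a heavy backward segment is light and forward, and
- every segment to the left of a heavy forward segment is light and backward.

**Lemma 7** *Let all runs be proper. Let $A$ be a set of admitted links, and let $D$ be a set of foreign edges containing all those required by $A$. Then $F^\circ-D+A$ is a linear forest in which the cities of traps have degree at most 1. After contraction of the segments, the links on each of its paths form at most three subpaths.*

*Proof:* Two coupled edges are never both present. This gives the degree bounds. Contract the segments. Those that are not free then have degree at most 1.

Consider two inner edges that follow each other on a component. If they meet in a segment, they point in the same direction. Otherwise they are separated by links of one run, leading from a segment $S$ to a segment $S'$ further right.

Suppose that the inner edge at $S$ is outgoing. It is not coupled with the right link of $S$, so $S$ is heavy and backward. Then $S'$ is light and forward. Its left link is present, so its remaining foreign edge is outgoing and cannot be inner. This is a contradiction. Hence the inner edge at $S$ is incoming, and by symmetry so is the one at $S'$.

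Thus successive inner edges never point away from each other, and they point towards each other whenever links separate them. On a cycle, these two kinds of change of direction occur equally often. A cycle would therefore consist only of inner edges or only of links, which is impossible because $F$ and $H$ are acyclic.

On a path there is at most one change of direction. Links can occur only there, before the first inner edge, or after the last. A path without inner edges has at most one subpath of links. $\square$

The next lemma is the source of the constant $14/13$.

**Lemma 8** *The types of the small segments, the admitted links and a set of retained foreign edges can be chosen with the following properties. All runs are proper. Every foreign edge that is not inner, or is required by an admitted link, is retained. Moreover,*

$$\#\text{admitted links}+s-\#\text{retained edges}\ge d(F)-\frac{m-5s}{3}.$$

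*Proof:* The *loss* of a choice is the number of omitted links minus the number of omitted foreign edges. By (2) and (3), it suffices to achieve a loss of at most $(k+b)/3$.

A *row* is a maximal sequence of free segments joined by links. Give a free segment one unit of weight for being heavy and one for being large. If $\ell$ free segments are light, the total weight is $k-\ell+b$. Let $q$ be the number of rows of positive weight. We compare two choices.

(i) Retain all foreign edges. Scan each row from left to right, maintaining a proper current run and a state $\sigma\in\{0,1,2\}$, initially 0. In state 0 all segments of the run are light and backward. In state 1 none of them is heavy and backward. A *cut* omits the link just before the next segment and starts a new run in state 0.

| Next segment | Weight | $\sigma=0$ | $\sigma=1$ | $\sigma=2$ |
|---|---|---|---|---|
| small, light | 0 | backward; 0 | backward; 1 | forward; 2 |
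| small, heavy | 1 | forward; 1 | backward; 2 | cut, forward; 1 |
| large, light | 1 | 1 | 1 | cut; 1 |
| large, heavy, forward | 2 | 1 | cut; 1 | cut; 1 |
| large, heavy, backward | 2 | 2 | 2 | cut; 2 |

Each entry gives the action, if any, and the new state. All runs remain proper. In every entry, the quantity $2\cdot\#\text{cuts}+\sigma$ grows by at most the weight of the segment. A row of positive weight ends with $\sigma\ge1$. The loss $L_1$ therefore satisfies

$$2L_1\le k-\ell+b-q.$$

(ii) Let $U$ be the set of segments in rows of positive weight. Omit all links that meet $U$; there are at most $|U|+q$ of them. Omit also all foreign edges that join two segments of $U$. No admitted link requires such an edge. Every run is now a single segment or consists of light segments, so it is proper for any choice of types.

The inner edges partition the free segments into $\ell$ directed paths, each ending in its only light segment. All heavy segments lie in $U$, so $U$ meets each of these paths in an initial part. At least $|U|-\ell$ foreign edges are therefore omitted, and the loss satisfies

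$$L_2\le q+\ell.$$

Together, $2L_1+L_2\le k+b$. One of the two choices has loss at most $(k+b)/3$. $\square$

### 3.3 Releasing the traps

Fix a choice as in Lemma 8. An *exchange* is a triple $(D,A,R)$ such that $D$ and $A$ are as in Lemma 7, $R$ is a set of traps whose stems lie in $D$, and $|A|+|R|=|D|\ge1$. Its *size* is $|D|$. It acts on $F^\circ$ by deleting $D$, adding $A$, and adding both $uw$ and $wu'$ for every trap in $R$. We say that these traps are *released*.

For a family $\mathcal X$ of exchanges that share no edge or trap, let $M(\mathcal X)$ be the result of applying all of them to $F^\circ$. Then

$$|M(\mathcal X)|+\#\{\text{traps not released by }\mathcal X\}=|F|.\tag{4}$$

An exchange *meets* a path if it adds or deletes an edge at a city of that path. Call $\mathcal X$ *good* if $M(\mathcal Y)$ is a linear forest for every $\mathcal Y\subseteq\mathcal X$, and each path of $M(\mathcal X)$ is met by at most five exchanges.

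**Lemma 9** *Let $\mathcal X$ be a good family of exchanges, each of size at most $L$, with total size $S$. Then there is a linear forest $F'$ with $|F'|=|F|$, $|F'\cap H|=|F\cap H|+S$ and $\kappa(F)\le130L\,\kappa(F')$.*

*Proof:* We first describe a *completion* step. Let $J$ be a linear forest. Consider some traps whose cities are all ends of $J$ and whose edges $uw,wu'$ are absent from $J$. Add their edges $wu'$ one by one, rejecting those that close a cycle. All these edges together with $J\cap F$ lie in the acyclic set $F$. By comparing ranks, at most $|J\setminus F|$ of them are rejected.

For a rejected trap, $w$ and $u'$ are the two ends of one path. So $u$ lies on another path, and we add $uw$ instead. The completed linear forest has one additional edge per trap and at most $2|J\setminus F|$ edges outside $F$.

Let $F'$ be the completion of $M(\mathcal X)$ at all unreleased traps. By (4), $|F'|=|F|$. Every added link and every released trap contributes one additional edge of $H$, so $|F'\cap H|=|F\cap H|+S$.

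Let $I$ attain $\kappa'=\kappa(F')$. Let $W$ consist of the endpoints of the edges of $I\triangle F'$, together with all cities of the traps that contain such an endpoint. Then $|W|\le12\kappa'$. Remove from $I$ the completion edges of all traps disjoint from $W$, and call the result $I^\circ$. It differs from $M(\mathcal X)$ only in edges inside $W$.

Let $B$ be the set of cities on those paths of $M(\mathcal X)$ that intersect $W$. Let $\mathcal Y$ consist of the exchanges meeting these paths, so $|\mathcal Y|\le60\kappa'$. Each of these paths is also an entire path of $M(\mathcal Y)$. Let $J$ agree with $I^\circ$ inside $B$ and with $M(\mathcal Y)$ outside $B$. Neither forest has an edge leaving $B$. Hence $J$ is a linear forest, and it differs from $M(\mathcal Y)$ exactly as $I^\circ$ differs from $M(\mathcal X)$.

A trap that intersects $W$ is released by $\mathcal Y$ if and only if it is released by $\mathcal X$. Therefore

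$$|J|=|M(\mathcal Y)|+1+\#\{\text{traps intersecting }W\text{ and not released by }\mathcal Y\}.$$

Complete $J$ at the other traps not released by $\mathcal Y$. By (4) we obtain a linear forest with $|F|+1$ edges. Since $|J\setminus F|\le60L\kappa'+\kappa'+4\kappa'$, at most $130L\kappa'$ of them lie outside $F$. $\square$

A trap is *open* if $u$ and $u'$ lie on different paths of $F^\circ$. Otherwise it is *closed*, and the path of $F^\circ$ from $u$ to $u'$ is its *loop*. Different loops are disjoint. A loop contains no city of a trap other than its two ends. It contains a foreign edge, because $H$ is acyclic.

*Proof of Proposition 4:* There are three cases.

**(i) At least $\epsilon m/2$ cities are critical.** The windows have total size at most $5m$. So at least $\epsilon m/4$ critical cities have windows of size at most $20/\epsilon$. Enlarge each of these windows by its neighbors in $F$. An enlarged window has at most $60/\epsilon$ cities, and each city lies in at most 15 of them. We can thus select at least $\epsilon^2m/3600$ disjoint enlarged windows.

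In round $i$, every selected window that has seen only hops makes the $i$-th attempt of its list, one window after another. Each slide stays inside its enlarged window. There are at most $20/\epsilon$ rounds. If a success occurs, we stop, and Lemma 5 gives $\kappa(F)\le10^{20/\epsilon}$. Otherwise every selected window produces a gain, and the final forest $F'$ satisfies $\kappa(F)\le10^{20/\epsilon}\kappa(F')$.

**(ii) At least $\epsilon m$ traps are open.** A trap shares paths of $F^\circ$ with at most three other traps. Select at least $\epsilon m/4$ open traps, no two of which share a path. For each of them take the exchange of size 1 that deletes its stem and releases it. This joins two different paths through $w$, and different exchanges affect different paths. The family is good, and Lemma 9 applies.

**(iii) Neither of these holds.** If an admitted link requires no foreign edge, add it to $F^\circ$ and complete at all traps. By Lemma 7 this shows $\kappa(F)\le2$. Assume from now on that there is no such link.

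Define a multigraph $\Gamma$ whose vertices are the retained foreign edges. Every admitted link joins the vertices it requires, and is a self-loop if it requires only one. Every closed trap whose loop has at most $1/\epsilon$ cities joins its stem to the first foreign edge of its loop. Neither of these two edges is inner, so both are retained. A vertex of $\Gamma$ is incident with at most three edges.

At most $2\epsilon m$ traps are left out of $\Gamma$. Lemma 6 gives $s\ge2d(F)-\epsilon m$. By Lemma 8,

$$|E(\Gamma)|-|V(\Gamma)|\ \ge\ \frac{13d(F)-m}{3}-\frac{11\epsilon m}{3}\ \ge\ \frac{2\epsilon m}{3}.\tag{5}$$

We use the standard fact that a multigraph with $v\le m$ vertices and at least $(1+\beta)v>0$ edges, where $0<\beta\le1$, has a cycle of length $O(\beta^{-1}\ln m)$. To see it, take a minimal subgraph with this density. It has minimum degree at least 2, no component that is a cycle, and no path of $\lceil1/\beta\rceil$ vertices of degree 2. Suppress the vertices of degree 2 and apply breadth-first search.

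A *circuit* is a triple $(D,A,R)$ with the following properties. The sets $D$ and $A$ are as in Lemma 7. Every trap in $R$ is closed, and has its stem and at least one edge of its loop in $D$. Finally, $|A|+|R|\ge\max\{|D|,1\}$. Every cycle of $\Gamma$ is a circuit, and so contains a circuit that is minimal under inclusion.

Consider a minimal circuit. Form a multigraph on $D$ as before, but let each trap join its stem to an arbitrarily chosen edge of its loop in $D$. This multigraph contains a cycle, which is again a circuit. By minimality the multigraph is itself a cycle, for every such choice. Changing the choice for one trap would change two degrees, so the choice is unique. Consequently a minimal circuit is an exchange, and:

$(*)$ The loop of each trap in $R$ contains exactly one edge of $D$, and at most one link of $A$ requires this edge.

Say that the circuit *occupies* the segments incident with $D\cup A$ and the segments on the loops of its traps. We choose minimal circuits greedily, so that no segment is occupied twice. Whenever a segment becomes occupied, we delete from $\Gamma$ the foreign edges and links incident with it, and any trap whose loop contains it. This removes at most $2\cdot3+2+1=9$ edges of $\Gamma$.

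As long as at most $\epsilon m/27$ segments are occupied, (5) leaves at least $\epsilon m/3$ more edges than vertices. We then find another minimal circuit, of size at most $L=O(\epsilon^{-1}\ln m)$. A chosen circuit of size $j$ occupies at most $4j+j/\epsilon\le5j/\epsilon$ segments. The final family $\mathcal X$ therefore has total size at least $\epsilon^2m/135$.

It remains to show that $\mathcal X$ is good. For a subfamily $\mathcal Y$, first delete its foreign edges and add its links. By Lemma 7 the result is a linear forest $M^\circ$.

Let $(u,w,u')$ be a trap released by $\mathcal Y$. Then $w$ is isolated in $M^\circ$. Only one circuit affects the loop, and every link incident with the loop requires an edge of the loop. By $(*)$, the loop is cut into two pieces and at most one link is attached to them. This link is attached to only one of the pieces, since otherwise it would coincide with the deleted edge. The other piece is an entire path of $M^\circ$ and contains no city of another trap. Releasing the trap appends $w$ and this piece to an end of another path. Hence $M(\mathcal Y)$ is a linear forest.

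Finally, take $\mathcal Y=\mathcal X$. A path of $M(\mathcal X)$ consists of a path $P$ of $M^\circ$ with at most two appended pieces. A circuit meeting it occupies the first or last segment of $P$, or a segment incident with a link of $P$. Links that share a segment belong to the same circuit. By Lemma 7, at most $2+3$ circuits meet the path. So $\mathcal X$ is good, and Lemma 9 completes the proof. $\square$

Case (i) alone gives a bound for polynomial time. Its combinatorial content is the ratio for $k$-Opt already proved in [5].

**Corollary 10** *For every $\epsilon>0$ there is a constant $\gamma$ such that logarithmic cooling gives $c(X_t)\le(11/10+\epsilon)c_{\min}$ with probability at least $1-\delta$, for every $t$ beyond a polynomial in $m$ and $1/\delta$.*

*Proof:* Lemma 6 gives $2d(F)-2z\le s\le m/5$. If $d(F)\ge(1/10+\epsilon)m$, then $z\ge\epsilon m$, so case (i) always applies. Iterating it bounds $\kappa(F)$ by a constant. Now argue as in the proof of Theorem 2 and apply Lemma 3. $\square$

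## 4 Lower Bounds

We now show that the constant in Theorem 2 cannot be lowered, even if $o(m)$ moves are allowed.

**Theorem 11** *For every $\epsilon>0$ there are $\eta>0$ and arbitrarily large instances with a tour $f$ such that $c(f)\ge(14/13-\epsilon)c_{\min}$ and:*

*(i) every cheaper tour has more than $\eta m$ edges outside $f$;*

*(ii) every sequence of 2-opt moves from $f$ to a cheaper tour passes a cost greater than $c(f)+\eta m$.*

*Proof:* Fix a large integer $\ell$, and put $q=2\ell$ and $\sigma=1/(8q^2)$. We describe the edges of length 1.

A *block* consists of two 5-cycles $x\,u\,w\,v\,y$ and $x'u'w'v'y'$ together with the edge $ww'$. Its *ports* are $x,y,x',y'$. A *chain* consists of $\ell-1$ blocks, where $y'$ of each block is joined to $x$ of the next. It has $q$ unused ports.

A *ladder* consists of the path

$$z_0\ r_0\ l_0\ z_1\ r_1\ l_1\ \cdots\ z_\ell\ r_\ell\ l_\ell\ z_{\ell+1}$$

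and the *chords* $r_{i-1}l_i$ for $1\le i\le\ell$.

Take $n$ chains and $n$ ladders, so that $m=(13\ell-6)n$. Join them by *outer edges* according to a $q$-regular bipartite multigraph $\Lambda$. Each unused port receives one outer edge, and each of $z_1,\dots,z_\ell$ receives two.

We choose $\Lambda$ so that any $j\le\eta_0n$ vertices span at most $(1+\sigma)j$ edges. For a union of $q$ random perfect matchings and $\eta_0\le1/2$, this fails with probability at most

$$\sum_{1\le j\le\eta_0n}\binom{2n}{j}2^{qj}\left(\frac{2j}{n}\right)^{(1+\sigma)j}\le\sum_{j\ge1}\left(4e\,2^q(2\eta_0)^\sigma\right)^j.$$

This is less than 1 for a small $\eta_0>0$ depending only on $\ell$.

*A cheap tour.* The paths $xuwvy$ and $x'u'w'v'y'$, the edges between consecutive blocks and the outer edges form disjoint cycles. Each of these cycles meets a ladder. If two of them meet the same ladder, we merge them by swapping the endpoints of two outer edges in that ladder. This does not change $\Lambda$. So we may assume that there are at most $n$ cycles. The rest of each ladder is covered by three paths: $l_0r_0l_1r_1\cdots l_\ell r_\ell$, $z_0$ and $z_{\ell+1}$. Hence $c_{\min}\le m+4n$.

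*The tour $f$.* Take the path $u\,x\,y\,v\,w\,w'v'y'x'u'$ in every block and the defining path of every ladder. Join these $\ell n$ paths arbitrarily. All joining edges have length 2, so $c(f)=m+\ell n$. For large $\ell$,

$$\frac{c(f)}{c_{\min}}\ge\frac{14\ell-6}{13\ell-2}\ge\frac{14}{13}-\epsilon.$$

*The cost of other tours.* Let $g$ be any tour. Its edges of length 1 form a linear forest, because $z_0$ has only one such edge. For a block or ladder, let $j$ be the number of forest edges leaving it, and put $\Delta=\sum_v(2-\deg v)-2$, summed over its cities. Then $\Delta\equiv j\pmod2$, and $\Delta\ge0$ if $j=0$. Counting paths gives

$$c(g)-c(f)=\tfrac12\sum\Delta .$$

A block with $j\ge1$ has $\Delta\ge2-j$. If $ww'$ is unused, this holds because at most eight forest edges lie inside the block. If $ww'$ is used, then one of $u,v$ and one of $u',v'$ is an end. So $\Delta\ge0$, and parity settles the case $j=1$. The blocks of a chain are arranged along a path. Summing over them shows that a chain with $j\ge1$ used outer edges has total $\Delta\ge2-j$, and that a chain with none has total $\Delta\ge0$.

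A ladder always has $\Delta\ge0$, because $z_0$ and $z_{\ell+1}$ are ends. We claim that $j=2$ and $\Delta=0$ cannot hold together. Suppose they do. Then $z_0$ and $z_{\ell+1}$ have degree 1, all other cities have degree 2, and exactly two ladder edges at the cities $z_i$ are unused. So some chord is used. Let $a,\dots,b$ be a maximal interval of indices of used chords.

The cities $l_{a-1}$ and $r_b$ have no used chord, so $r_{a-1}l_{a-1}$ and $r_bl_b$ are used. It follows that $z_{a-1}r_{a-1}$ and $l_bz_{b+1}$ are the two unused edges. But then no forest edge leaves the part of the ladder from $r_{a-1}$ to $l_b$, and all degrees in this part are 2. This gives a cycle and proves the claim. By parity, a ladder has $\Delta\ge1$ for $j=1$ and $\Delta\ge4-j$ for $j\ge2$.

Suppose that $g$ uses $E\le\eta_0n/2$ outer edges. Let them meet $V$ vertices of $\Lambda$, among them $V_2$ ladders with $j\ge2$. The bounds above give

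$$c(g)-c(f)\ge V-E+V_2.$$

At least $E/q$ chains and at least $E-qV_2$ ladders are met, so $V-E\ge E/q-qV_2$. By the choice of $\Lambda$, also $V-E\ge-\sigma V\ge-E/(4q^2)$. Use the first inequality if $V_2\le E/(2q^2)$, and the second otherwise. In both cases

$$c(g)-c(f)\ge\frac{E}{4q^2}.$$

The tour $f$ has no outer edge, and a move changes $E$ by at most 2. Both assertions follow for small $\eta$ and large $n$. $\square$

**Corollary 12** *Start Simulated Annealing in this tour $f$, with any nonincreasing schedule whose initial temperature satisfies $T_0\le\eta/(2\ln m)$. The probability of visiting a cheaper tour within $t$ steps is at most $t\,m^{-m}$.*

*Proof:* Put $\theta=c(f)+\eta m$ and $\phi_s(g)=e^{(\theta-c(g))/T_s}$. The measure $\phi_s$ is invariant under $p^{(s)}$, and $\phi_s(g)\le\phi_{s+1}(g)$ whenever $c(g)\le\theta$. By induction, the probability of being in $g$ at time $s$ without having exceeded $\theta$ is at most $e^{-\eta m/T_0}\phi_s(g)$. Since $\phi_s\le1$ above $\theta$, the probability of exceeding $\theta$ for the first time in any given step is at most $m!\,e^{-\eta m/T_0}\le m^{-m}$. Now apply Theorem 11(ii). $\square$

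**Corollary 13** *Let $k=k(m)$ satisfy $k=o(m)$ and $\ln k/\ln\ln m\to\infty$. The worst ratio of a tour on $m$ cities that cannot be improved by exchanging at most $k$ edges has upper limit exactly $14/13$ as $m\to\infty$.*

*Proof:* A sequence of $K$ moves exchanges at most $2K$ edges. Apply Theorem 2 and Theorem 11(i). $\square$

## 5 Concluding remarks

The chain studied in [11], run with a smaller cooling constant, reaches the ratio $14/13+\epsilon$ in quasi-polynomial time. This is better than the worst-case ratio of $k$-Opt for every fixed $k$. The exponent of $\ln m$ in our bound is very large, so the result does not prescribe a practical schedule.

Theorem 1 holds whatever the state at time $t/2$ is. Corollary 12 shows that in this form its constant is optimal, even if exponentially many steps are allowed. The lower bound does use a cold start in a prescribed tour. We have not shown that a complete run from high temperature gets caught there, and the worst-case ratio of such a run might be smaller.

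It also remains open whether $14/13+\epsilon$ can be attained in polynomial time, by Simulated Annealing or by any other method. Our proof loses a factor $\ln m$ each time case (iii) of Proposition 4 is used. A first step would be to decide whether $O(\ln m)$ moves suffice in Theorem 2.
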